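# Dominant Sets and Local Optima without Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pavan and Pelillo proved that every dominant set of an undirected edge-weighted graph gives a strict local maximizer of the graph's quadratic form over the standard simplex. They also proved that the support of a strict local maximizer is dominant, provided that no outside vertex has weight zero when added to it. We give a short, self-contained proof of both statements. It works directly with the recursion that defines the vertex weights, and it uses no determinants, Lagrange multipliers, or theorems of nonlinear programming.

**Index Terms**—Clustering, dominant sets, quadratic optimization, Motzkin-Straus program.

## 1 Introduction

Motzkin and Straus [5] showed that the clique number of a graph can be found by maximizing a quadratic form over the simplex. Pavan and Pelillo [7] carried this connection over to edge-weighted graphs. They assigned weights to vertices by a recursion on subsets, defined *dominant sets* through the signs of these weights, and related such sets to the strict local maximizers of the form. Their theorem is the basis of dominant-set clustering, which is surveyed in [8] and was extended to asymmetric similarities in [9].

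The proof in [7], which is the simplest earlier one we know, first expresses the weights as bordered determinants. Cramer's rule then links them to Karush-Kuhn-Tucker (KKT) points and their multipliers. The bordered Hessian test (see [4], [1]) turns the signs of the determinants into a definiteness property, and the second-order sufficient conditions of nonlinear programming give local optimality. For the determinant formulas, an alternative form of the recursion, and the required version of the test, the reader of [7] is referred to Pavan's thesis [6].

We show that the passage through determinants is unnecessary. Collect the weights of a set $S$ into a vector $\mathbf{w}_S$, and let $A$ be the similarity matrix. Comparing the two orders in which a pair of vertices can be added shows that $A\mathbf{w}_S$ is constant on $S$. After that, one identity determines the sign of the quadratic form along a face of the simplex, and a second handles the directions that leave the face. Besides elementary algebra and continuity, we use two facts: a homogeneous linear system with more unknowns than equations has a nonzero solution, and a nonzero real polynomial is nonzero on a dense set.

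## 2 Vertex Weights and Dominant Sets

Let $V=\{1,\ldots,n\}$, and let $A=(a_{ij})$ be a real symmetric $n\times n$ matrix with zero diagonal. In [7] the entries are also nonnegative, which we shall not need. We write $\mathbf{e}_i$ for the $i$th unit vector, and abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. The first two definitions are those of [7].

**Definition 1.** *The* weights *are given by $\mathrm{w}_{\{i\}}(i)=1$ and, for nonempty $S\subseteq V$ and $i\notin S$, by*

$$\mathrm{w}_{S+i}(i)=\sum_{j\in S}\Big(a_{ji}-\frac{1}{|S|}\sum_{k\in S}a_{jk}\Big)\mathrm{w}_S(j). \tag{1}$$

*The* total weight *of $S$ is $\mathrm{W}(S)=\sum_{i\in S}\mathrm{w}_S(i)$.*

**Definition 2.** *A nonempty set $S\subseteq V$ is* dominant *if:*

1. $\mathrm{W}(T)>0$ *for every nonempty* $T\subseteq S$,
2. $\mathrm{w}_S(i)>0$ *for every* $i\in S$,
3. $\mathrm{w}_{S+j}(j)<0$ *for every* $j\notin S$.

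Let $\mathbf{w}_S\in\mathbb{R}^n$ have entries $\mathrm{w}_S(i)$ on $S$ and zero elsewhere. Since $A$ is symmetric, (1) reads

$$\mathrm{w}_{S+i}(i)=(A\mathbf{w}_S)_i-\frac{1}{|S|}\sum_{k\in S}(A\mathbf{w}_S)_k. \tag{2}$$

Call a vector $\mathbf{z}$ *balanced on $S$* if it vanishes outside $S$ and $(A\mathbf{z})_k$ has the same value for all $k\in S$. Whenever $\mathbf{w}_S$ is balanced on $S$, (2) reduces to

$$\mathrm{w}_{S+i}(i)=(\mathbf{e}_i-\mathbf{e}_h)^{\mathrm T}A\mathbf{w}_S\qquad(h\in S,\ i\notin S). \tag{3}$$

**Lemma 1.** *For every nonempty $S\subseteq V$, the vector $\mathbf{w}_S$ is balanced on $S$. Hence (3) always holds.*

**Proof.** Each weight is a polynomial in the entries $a_{ij}$, $i<j$. When these entries all equal 1, the bracket in (1) equals $1/|S|$, so every weight equals 1. The product of all the weights is therefore a nonzero polynomial, and the matrices for which no weight vanishes are dense. The assertion is preserved under limits, so we may assume that no weight vanishes.

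Under this assumption we prove, by induction on $|S|$, that the vectors balanced on $S$ are exactly the multiples of $\mathbf{w}_S$. This is clear for $|S|=1$. For $S=\{p,q\}$, we have $\mathbf{w}_S=a_{pq}(\mathbf{e}_p+\mathbf{e}_q)\ne\mathbf{0}$, and the balance equation is $a_{pq}z_q=a_{pq}z_p$, so the claim holds again.

Let $|S|\ge3$, and let $\mathbf{z}$ be balanced on $S$. Take distinct $p,q\in S$, put $R=S\setminus\{p,q\}$, and choose $h\in R$. Subtract from $\mathbf{z}$ the multiples of $\mathbf{w}_{R+p}$ and $\mathbf{w}_{R+q}$ that cancel its entries at $p$ and $q$. By induction, the remainder is balanced on $R$ and is thus a multiple of $\mathbf{w}_R$:

$$\mathbf{z}=\frac{z_p}{\mathrm{w}_{R+p}(p)}\,\mathbf{w}_{R+p}+\frac{z_q}{\mathrm{w}_{R+q}(q)}\,\mathbf{w}_{R+q}+\gamma\,\mathbf{w}_R .$$

Multiply on the left by $(\mathbf{e}_p-\mathbf{e}_h)^{\mathrm T}A$. This annihilates $\mathbf{z}$ and $\mathbf{w}_{R+p}$, which are balanced on sets containing $p$ and $h$. By induction, (3) applies to $\mathbf{w}_{R+q}$ and $\mathbf{w}_R$, which are sent to $\mathrm{w}_S(p)$ and $\mathrm{w}_{R+p}(p)$, respectively. Therefore

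$$z_q\,\mathrm{w}_S(p)=-\gamma\,\mathrm{w}_{R+p}(p)\,\mathrm{w}_{R+q}(q).$$

Multiplying instead by $(\mathbf{e}_q-\mathbf{e}_h)^{\mathrm T}A$ gives the same value for $z_p\,\mathrm{w}_S(q)$. So $z_p/\mathrm{w}_S(p)=z_q/\mathrm{w}_S(q)$ for all $p,q\in S$, and $\mathbf{z}$ is a multiple of $\mathbf{w}_S$.

Finally, balance on $S$ imposes $|S|-1$ homogeneous linear equations on $|S|$ unknowns. Hence some nonzero $\mathbf{z}$ is balanced on $S$, and so is $\mathbf{w}_S$. □

From now on $A$ is again arbitrary, and weights may vanish.

## 3 From Weight Vectors to Local Optima

Let $\Delta=\{\mathbf{x}\in\mathbb{R}^n:\mathbf{x}\ge\mathbf{0},\ \sum_i x_i=1\}$, and consider the program

$$\text{maximize } f(\mathbf{x})=\mathbf{x}^{\mathrm T}A\mathbf{x}\quad\text{subject to }\mathbf{x}\in\Delta. \tag{4}$$

A point $\mathbf{x}\in\Delta$ is a *strict local solution* if $f(\mathbf{y})<f(\mathbf{x})$ for all other $\mathbf{y}\in\Delta$ sufficiently close to it. Its *support* is $\{i:x_i\neq0\}$. When $\mathrm{W}(S)\ne0$, the *weighted characteristic vector* of $S$ is $\mathbf{x}^S=\mathbf{w}_S/\mathrm{W}(S)$.

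Let $H_S$ be the space of vectors that vanish outside $S$ and whose entries sum to zero. Call $S$ *definite* if $f(\mathbf{v})<0$ for every nonzero $\mathbf{v}\in H_S$.

By Lemma 1, $A\mathbf{w}_S$ is constant on $S$, so

$$\mathbf{v}^{\mathrm T}A\mathbf{w}_S=0\qquad(\mathbf{v}\in H_S). \tag{5}$$

Likewise, if $i\in S$ and $|S|\ge2$, then $A\mathbf{w}_{S-i}$ is constant on $S-i$, and by (3) its $i$th entry is that constant plus $\mathrm{w}_S(i)$. Thus

$$\mathbf{v}^{\mathrm T}A\mathbf{w}_{S-i}=v_i\,\mathrm{w}_S(i)\qquad(\mathbf{v}\in H_S). \tag{6}$$

**Lemma 2.** *A nonempty set $S\subseteq V$ is definite if and only if $\mathrm{W}(T)>0$ for every nonempty $T\subseteq S$.*

**Proof.** We use induction on $|S|$. Singletons have both properties, so let $|S|\ge2$. Both properties pass to subsets. By induction, either one implies that all nonempty proper subsets of $S$ are definite and have positive total weight. We may therefore assume this, and show that $S$ is definite exactly when $\mathrm{W}(S)>0$.

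Suppose first that $\mathrm{w}_S(i)\ne0$ for some $i\in S$. Put $R=S-i$ and

$$\mathbf{d}=\mathrm{W}(R)\,\mathbf{w}_S-\mathrm{W}(S)\,\mathbf{w}_R\in H_S .$$

Since $d_i=\mathrm{W}(R)\,\mathrm{w}_S(i)\ne0$, every vector of $H_S$ has a unique expression $\mathbf{u}+t\mathbf{d}$ with $\mathbf{u}\in H_R$ and $t\in\mathbb{R}$. By (5) and (6), $\mathbf{v}^{\mathrm T}A\mathbf{d}=-\mathrm{W}(S)\,\mathrm{w}_S(i)\,v_i$ for all $\mathbf{v}\in H_S$. Applying this to $\mathbf{u}$ and to $\mathbf{d}$ gives

$$f(\mathbf{u}+t\mathbf{d})=f(\mathbf{u})-t^2\,\mathrm{W}(R)\,\mathrm{W}(S)\,\mathrm{w}_S(i)^2 . \tag{7}$$

As $R$ is definite and $\mathrm{W}(R)>0$, it follows that $S$ is definite exactly when $\mathrm{W}(S)>0$.

Suppose now that $\mathbf{w}_S=\mathbf{0}$. Then $\mathrm{W}(S)=0$, and we must show that $S$ is not definite. Take any $i\in S$. Since $\mathrm{W}(S-i)>0$, some $j\in S-i$ has $\mathrm{w}_{S-i}(j)\neq0$. The vector

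$$\mathbf{d}=\mathrm{W}(S-j)\,\mathbf{w}_{S-i}-\mathrm{W}(S-i)\,\mathbf{w}_{S-j}\in H_S$$

has $d_j\ne0$. By (6), $\mathbf{d}^{\mathrm T}A\mathbf{w}_{S-i}=\mathbf{d}^{\mathrm T}A\mathbf{w}_{S-j}=0$, so $f(\mathbf{d})=0$. □

We can now prove Theorem 1 of [7].

**Theorem 1 (Pavan and Pelillo).** *For every dominant set $S$, the vector $\mathbf{x}^S$ is a strict local solution of (4).*

*Conversely, let $\mathbf{x}$ be a strict local solution of (4) with support $S$, and suppose that $\mathrm{w}_{S+j}(j)\ne0$ for every $j\notin S$. Then $S$ is dominant and $\mathbf{x}=\mathbf{x}^S$.*

**Proof.** Let $S$ be dominant. Then $\mathbf{x}=\mathbf{x}^S$ lies in $\Delta$, and $S$ is definite by Lemma 2. Fix $h\in S$. Given $\mathbf{y}\in\Delta$, move all its mass outside $S$ onto $h$:

$$\mathbf{y}'=\mathbf{y}-\sum_{j\notin S}y_j(\mathbf{e}_j-\mathbf{e}_h).$$

Then $\mathbf{y}'-\mathbf{x}\in H_S$, so (5) gives $f(\mathbf{y}')-f(\mathbf{x})=f(\mathbf{y}'-\mathbf{x})$. Adding the identity $f(\mathbf{y})-f(\mathbf{y}')=(\mathbf{y}-\mathbf{y}')^{\mathrm T}A(\mathbf{y}+\mathbf{y}')$, we get

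$$f(\mathbf{y})-f(\mathbf{x})=f(\mathbf{y}'-\mathbf{x})+\sum_{j\notin S}y_j\big[(\mathbf{e}_j-\mathbf{e}_h)^{\mathrm T}A(\mathbf{y}+\mathbf{y}')\big]. \tag{8}$$

As $\mathbf{y}\to\mathbf{x}$, also $\mathbf{y}'\to\mathbf{x}$, so by (3) the $j$th bracket tends to $2\,\mathrm{w}_{S+j}(j)/\mathrm{W}(S)<0$. For $\mathbf{y}$ near $\mathbf{x}$, all brackets are therefore negative, and every term on the right of (8) is nonpositive. The sum over $j$ vanishes only if $\mathbf{y}=\mathbf{y}'$, and the first term only if $\mathbf{y}'=\mathbf{x}$. Hence $\mathbf{x}$ is a strict local solution.

Conversely, let $\mathbf{x}$ be a strict local solution with support $S$. If $\mathbf{v}\neq\mathbf{0}$ and $\mathbf{x}+t\mathbf{v}\in\Delta$ for all small $t>0$, then for all sufficiently small $t>0$

$$2\,\mathbf{v}^{\mathrm T}A\mathbf{x}+t f(\mathbf{v})=\frac{f(\mathbf{x}+t\mathbf{v})-f(\mathbf{x})}{t}<0, \tag{9}$$

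and in particular $\mathbf{v}^{\mathrm T}A\mathbf{x}\le0$. For nonzero $\mathbf{v}\in H_S$ this applies to both $\mathbf{v}$ and $-\mathbf{v}$. Hence $\mathbf{v}^{\mathrm T}A\mathbf{x}=0$, and then (9) gives $f(\mathbf{v})<0$. So $S$ is definite, and Lemma 2 gives condition 1 of Definition 2.

Next take $\mathbf{v}=\mathbf{x}-\mathbf{x}^S\in H_S$. We have just seen that $\mathbf{v}^{\mathrm T}A\mathbf{x}=0$, and $\mathbf{v}^{\mathrm T}A\mathbf{x}^S=0$ by (5). Thus $f(\mathbf{v})=0$, which forces $\mathbf{x}=\mathbf{x}^S$. Hence $\mathrm{w}_S(i)=\mathrm{W}(S)\,x_i>0$ for $i\in S$, which is condition 2.

Finally, for $j\notin S$ and $h\in S$, (9) applies to $\mathbf{v}=\mathbf{e}_j-\mathbf{e}_h$. By (3), $\mathrm{w}_{S+j}(j)=\mathrm{W}(S)\,\mathbf{v}^{\mathrm T}A\mathbf{x}\le0$. Equality is excluded by hypothesis, so condition 3 holds. □

The statements of both lemmas are known, and our contribution is their derivation from the recursion alone. Formula (3) is equation (6) of [7]. Lemma 2 is the version of the bordered Hessian test quoted there, a criterion whose classical treatments include those of Mann [4] and Debreu [1].

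Several of the devices are also classical. Deleting each of two indices and then both, as in Lemma 1, is the pattern of Dodgson's condensation [2]. Identity (7) is a step of Lagrange's completion of squares, as in the usual proof of Sylvester's criterion. Here two consecutive weight vectors supply the conjugate direction explicitly, so no matrix has to be inverted. Moving mass between vertices goes back to Motzkin and Straus [5]. A related rule for the sign of the weight of an added point appears in Huntsman [3, Appendix G], for metrics of strict negative type, where definiteness is assumed from the start.

## 4 Numerical Examples

Two small examples illustrate the two cases of Lemma 2. The proof does not depend on them.

Take $S=\{1,2,3\}$ with $a_{12}=3$, $a_{13}=4$, and $a_{23}=5$. Then $\mathbf{w}_S=(10,16,18)^{\mathrm T}$, the weights of the first example in [7], and $A\mathbf{w}_S=(120,120,120)^{\mathrm T}$, as Lemma 1 requires. For $R=\{1,2\}$ we have $\mathbf{w}_R=(3,3,0)^{\mathrm T}$, so $\mathbf{d}=6\,\mathbf{w}_S-44\,\mathbf{w}_R=(-72,-36,108)^{\mathrm T}$. Direct evaluation gives $f(\mathbf{d})=-85536=-6\cdot44\cdot18^2$, in agreement with (7).

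Now take $S=\{1,2,3,4\}$ with $a_{12}=a_{23}=a_{34}=a_{14}=1$ and $a_{13}=a_{24}=2$. Every nonempty proper subset has positive total weight; for instance, $\mathbf{w}_{\{1,2,3\}}=(2,0,2,0)^{\mathrm T}$. Yet $\mathbf{w}_S=\mathbf{0}$, and $f$ vanishes at $(1,-1,1,-1)^{\mathrm T}\in H_S$. So the second case does occur.

Deleting vertex 4 from this graph shows that the converse in Theorem 1 needs its hypothesis. The remaining triangle is definite, so by (5) its weighted characteristic vector $(1/2,0,1/2)^{\mathrm T}$ is the unique maximizer of $f$. The support $\{1,3\}$ is not dominant, because $\mathrm{w}_{\{1,2,3\}}(2)=0$.

## 5 Conclusions

We have proved both directions of the Pavan-Pelillo theorem for real symmetric matrices with zero diagonal, with the original nonvanishing hypothesis in the converse. The argument rests on one property of the weights, namely that $A\mathbf{w}_S$ is constant on $S$. Proving this directly removes the determinant formulas and Cramer's rule. Identity (7) then replaces the appeal to the bordered Hessian test, while (8) and (9) replace the KKT and second-order optimality conditions.

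## References

[1] G. Debreu, "Definite and Semidefinite Quadratic Forms," *Econometrica*, vol. 20, pp. 295-300, 1952.

[2] C.L. Dodgson, "Condensation of Determinants, Being a New and Brief Method for Computing Their Arithmetical Values," *Proc. Royal Soc. London*, vol. 15, pp. 150-155, 1866.

[3] S. Huntsman, "Peeling Metric Spaces of Strict Negative Type," arXiv:2509.19565, revised version.

[4] H.B. Mann, "Quadratic Forms with Linear Constraints," *Am. Math. Monthly*, vol. 50, pp. 430-433, 1943.

[5] T.S. Motzkin and E.G. Straus, "Maxima for Graphs and a New Proof of a Theorem of Turán," *Canadian J. Math.*, vol. 17, pp. 533-540, 1965.

[6] M. Pavan, "A New Graph-Theoretic Approach to Clustering, with Applications to Computer Vision," PhD thesis, Università Ca' Foscari di Venezia, 2004 (cited as described in [7]).

[7] M. Pavan and M. Pelillo, "Dominant Sets and Pairwise Clustering," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 29, no. 1, pp. 167-172, 2007.

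[8] S. Rota Bulò and M. Pelillo, "Dominant-Set Clustering: A Review," *European J. Operational Research*, vol. 262, no. 1, pp. 1-13, 2017.

[9] A. Torsello, S. Rota Bulò, and M. Pelillo, "Grouping with Asymmetric Affinities: A Game-Theoretic Perspective," *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, vol. 1, pp. 292-299, 2006.
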